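# Quantitative MRI without False Minima: Bloch Response Recovery through Local Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The BLIP algorithm of Davies, Puy, Vandergheynst and Wiaux treats the Bloch response manifold as an arbitrary nonconvex set: it searches a whole dictionary in every voxel, and its guarantee needs a large step size. We ask whether the problem has any false minima to avoid. For random flip angles, we compute the correlation of two responses in closed form and find a hidden convexity. It follows that, on resonance and with $O(p\log p)$ pulses at undersampling factor $p$, every stationary point of the least squares fit is the true image, up to noise. BLIP then converges from any starting point with arbitrarily small steps, even if it examines only a few neighbours of the current parameters. With unknown off-resonance, false minima can occur. They disappear, over half the Nyquist band, if the axis of each pulse is chosen by a coin toss.

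**Keywords:** quantitative MRI, Bloch equations, matched filter, nonconvex optimization, iterated projection.

## 1. Introduction

In [1, 2], Davies *et al.* gave Magnetic Resonance Fingerprinting (MRF) [3] a compressed sensing formulation. Their algorithm, BLIP, alternates two operations: (1) a gradient step of size $\mu$ on the data misfit; and (2) a search, in each voxel, for the nearest Bloch response in a dictionary. Its guarantee comes from [4] and needs a restricted isometry property (RIP), a global search, and a step size close to the undersampling factor $p$.

Later global guarantees keep these requirements. The search can be made approximate and fast by storing the dictionary in a cover tree [5, 6], but it remains global, the RIP is assumed, and $\mu$ must be of order $p$. Dictionary-free methods have also been proposed [7, 8]. The convergence theory in [8] is local, and a coarse BLIP reconstruction supplies the starting point. The error analysis in [9] is local as well.

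Here we ask whether the large step and the global search are needed at all. Geometrically, the question is whether a chord of the Bloch response cone can be normal to the cone at one of its ends. The RIP cannot decide this, since the question is already present with full sampling. We show that every chord makes a uniformly acute angle with some feasible direction, and that this survives undersampling. We then obtain global recovery by local methods, with no flatness or RIP hypothesis, and determine the accuracy that small steps cost on a finite dictionary.

Several ingredients have precedents. Moment calculations for randomly pulsed spins come from stochastic NMR [10, 11], where a spectral notch at the mirror frequency, and random pulse phases as a remedy, also appear. Unimodality under white inputs is a classical topic in linear system identification [12]. Formula (5) below is the standard Bhattacharyya coefficient of an exponential family [13]. We pass from a limiting objective to a finite one in the spirit of [14], and our local search is a multiscale compass search [15]. Proofs are in the Appendix.

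## 2. Random IR-SSFP excitation

### 2.1. The Bloch responses

We use a constant repetition time TR and the coordinates
$$\theta=(r,\phi),\qquad r=(r_1,r_2)=(\mathrm{TR}/T_1,\ \mathrm{TR}/T_2),\qquad \phi=2\pi\,\delta f\,\mathrm{TR}.$$
The parameter set is $\mathcal M=\mathcal M_0\times[-\phi_0,\phi_0]$, where $\mathcal M_0\subset(0,\infty)^2$ is any compact convex set and $0\le\phi_0<\pi/2$.

Put $E_k=e^{-r_k}$ and write $\xi=m^x+im^y$ for the transverse magnetization. Let $\Lambda$ be the linear map that multiplies $\xi$ by $E_2e^{i\phi}$ and $m^z$ by $E_1$. The state after pulse $t$ and the response, read midway between pulses, are
$$m_t=R_t\big(\Lambda m_{t-1}+(1-E_1)e_z\big),\qquad m_0=-e_z,\qquad B_t(\theta)=E_2^{1/2}e^{i\phi/2}\xi_t. \tag{1}$$
Here $R_t$ is a rotation through the flip angle $\alpha_t$, and $B(\theta)=(B_1(\theta),\dots,B_L(\theta))$.

The flip angles are i.i.d. with any symmetric law such that $S:=\mathbb E\sin^2\alpha\in(0,1)$. Put $\kappa=\mathbb E\cos\alpha$. With *one axis*, all rotations are about the $x$ axis. With *two axes*, an independent fair coin selects the $x$ or $y$ axis for each pulse. Our positive results concern two cases:

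- **(A)** one axis and $\phi_0=0$, which includes the excitation simulated in [1];
- **(B)** two axes and any $\phi_0<\pi/2$.

Throughout, $c$ and $C$ denote positive constants that depend only on $\mathcal M$ and the law of the pulses. They may change from line to line, and $\asymp$ means equality up to such constants. Inner products are real parts of the usual ones, and image sequences carry the Frobenius norm.

### 2.2. The shape of the matched filter

Extend the pulses to all $t\in\mathbb Z$. The recursion in (1) has the stationary solution
$$m_t^\circ=(1-E_1)\sum_{n\ge0}R_t\Lambda R_{t-1}\cdots\Lambda R_{t-n}e_z, \tag{2}$$
with response $B_t^\circ(\theta)$. Let $\sigma(\theta)^2=\mathbb E|B_0^\circ(\theta)|^2$, and regard $b(\theta)=B_0^\circ(\theta)/\sigma(\theta)$ as a unit vector in $L^2$ of the pulse sequence. For long sequences, the normalized matched filter tends to
$$\Gamma(\theta,\theta')=\langle b(\theta),b(\theta')\rangle .$$

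To evaluate it, put $u=E_2E_2'$, $v=E_1E_1'$, $\Delta=\phi-\phi'$, $\Sigma=\phi+\phi'$ and $\bar z=(1-E_1)/(1-\kappa E_1)$. Let $\chi=1$ for one axis and $\chi=0$ for two, and define
$$D(\Delta)=1+\kappa u^2-(1+\kappa)u\cos\Delta,\qquad j(\Delta)=\frac{u(\cos\Delta-\kappa u)}{D(\Delta)},$$
$$\Omega=v+(1-v)\Big(\frac1S+\frac{j(\Delta)+\chi j(\Sigma)}2\Big).$$
Note that $D\ge(1-u)(1-\kappa u)>0$ and $1+j(\Delta)=(1-\kappa u\cos\Delta)/D(\Delta)>0$. Hence $\Omega\ge v$.

**Proposition 1 (Correlation of responses).** *We have $\langle B_0^\circ(\theta),B_0^\circ(\theta')\rangle=\sqrt u\,\bar z\bar z'\,K(\theta,\theta')$, where*
$$K(\theta,\theta')=\frac{(1-\kappa^2v)(1-\kappa u)\cos(\Delta/2)}{D(\Delta)\,\Omega}. \tag{3}$$

On resonance, $K$ is a power series in $u$ and $v$ with nonnegative coefficients. Its logarithm is therefore convex in the relaxation rates. This is the source of the next result: the matched filter has a single peak, and a feasible uphill direction everywhere else.

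**Proposition 2 (A single peak).** *In cases (A) and (B) there is a constant $c_0\in(0,1]$ with the following property. For $\theta,\theta^*\in\mathcal M$, put*
$$d=|\theta-\theta^*|,\qquad \Gamma=\Gamma(\theta,\theta^*),\qquad \dot\theta=\big(c_0(r^*-r),\ \phi^*-\phi\big).$$
*Then*
$$\Gamma\ge c,\qquad 1-\Gamma\asymp d^2,\qquad |\nabla_\theta\Gamma|\le Cd,\qquad \dot\theta\cdot\nabla_\theta\Gamma\ge cd^2 .$$

## 3. MRF imaging

### 3.1. Schedules for subsampling $k$-space

Parameter maps $(\rho,\theta)\in(\mathbb R_+\times\mathcal M)^N$ generate the image sequence $X$ with rows $X_{i,:}=\rho_iB(\theta_i)$. We observe
$$Y=hX^*+W,\qquad (hX)_{:,t}=P(t)FX_{:,t}.$$
Here $X^*$ is generated by the true maps, $W$ is noise, $F$ is the unitary Fourier transform, and $P(t)$ selects the frequencies read at time $t$. The schedule $P(\cdot)$ is fixed independently of the pulses.

**Definition 1.** *Let $\mathcal T_k$ be the set of times at which frequency $k$ is read, and let $N_0$ be the number of distinct sets $\mathcal T_k$. The schedule is $\delta$-balanced, with undersampling factor $p\ge1$, if $\big|\,p|\mathcal T_k|/L-1\big|\le\delta$ for every $k$.*

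For a failure probability $\eta\in(0,1)$, our sampling condition is that
$$\text{the schedule is $\delta$-balanced}\quad\text{and}\quad L\ge\delta^{-2}p\log(2N_0/\eta). \tag{4}$$

The random echo-planar imaging (EPI) of [1] reads every $p$-th line, with an independent uniform shift at each time. It has $N_0\le p$. By Chernoff's bound, it satisfies (4) with probability at least $1-\eta$ once
$$L\ge3\delta^{-2}p\log(2p/\eta).$$
Cycling deterministically through the shifts works as well.

### 3.2. Least squares without false minima

Consider the misfit $\mathcal E=\frac p2\|Y-hX\|^2$ as a function of the parameter maps. A point is *stationary* if the derivative of $\mathcal E$ is nonnegative in every feasible direction. This includes all local minima and saddle points, also on the boundary of the parameter set.

We measure the noise by
$$\nu=\sup_V\ p\,|\langle hV,W\rangle|/\|V\|,$$
where $V$ ranges over nonzero differences of model image sequences.

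**Theorem 1 (No false stationary points).** *In cases (A) and (B) there is a $\delta>0$, depending only on $\mathcal M$ and the law of the pulses, such that (4) implies the following with probability at least $1-\eta$. For all true maps and all $W$, every stationary point of $\mathcal E$ satisfies*
$$\|X-X^*\|\le C\nu,\qquad\text{and}\qquad \nu\le2\sqrt p\,\|W\|.$$
*If $W=0$, every stationary point has $\rho=\rho^*$, and $\theta_i=\theta_i^*$ wherever $\rho_i^*>0$.*

Thus any descent method whose accumulation points are stationary succeeds from every starting point. No lower bound on the densities is required, and the constants do not depend on $N$, $p$ or $L$.

For random EPI the order $p\log p$ is optimal. If $L\le cp\log p$, then with probability tending to one some pair of nonzero shifts $\pm\zeta$ is never drawn, as in the coupon collector problem. A cosine modulation of the density of a homogeneous object is then invisible.

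### 3.3. Bloch response recovery via local search

Now let $\mathcal M$ be a box. Divide each side into $2^J$ equal parts, call the resulting grid $\mathcal M_J$, and put $\epsilon=2^{-J}$. We allow $J=\infty$, meaning $\mathcal M_\infty=\mathcal M$ and $\epsilon=0$. The true parameters need not lie on the grid.

**Definition 2.** *The neighbours of $\theta\in\mathcal M_J$ are $\theta$ itself and the points of $\mathcal M$ obtained by moving one coordinate by $\pm2^{-l}$ times its side length, for an integer $1\le l\le J$. Given $X^{(n)}$ with parameters $\theta_i^{(n)}\in\mathcal M_J$, put*
$$Z=X^{(n)}+\mu\,h^H(Y-hX^{(n)}).$$
*An update is admissible if each row $X^{(n+1)}_{i,:}\in\mathbb R_+B(\mathcal M_J)$ is at least as close to $Z_{i,:}$ as every $\rho B(\theta')$ with $\rho\ge0$ and $\theta'$ a neighbour of $\theta_i^{(n)}$.*

Both the exact projection and the dictionary search of [1] are admissible. So is matching against the neighbours alone. This takes at most $6J+1$ Bloch simulations per voxel and stores no dictionary, whereas the full grid has up to $(2^J+1)^3$ points.

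**Theorem 2 (Convergence with small steps and local search).** *On the event of Theorem 1, for every $0<\mu\le0.9p$ and every $X^{(0)}$ with rows in $\mathbb R_+B(\mathcal M_J)$, every admissible iteration satisfies*
$$\|X^{(n)}-X^*\|\le C\Big(1-\frac{c\mu}p\Big)^n\|X^{(0)}-X^*\|+C\nu+C\,\frac p\mu\,\epsilon\,\|X^*\|.$$

With exact projections and no noise, BLIP therefore has no false fixed point at any of these step sizes. With $\mu=p/2$ and $X^{(0)}=0$, local search reaches error $O(\nu+\epsilon\|X^*\|)$ after $O(\log^2(1/\epsilon))$ Bloch simulations per voxel in total.

## 4. Limits of the guarantees

### 4.1. Small steps on a finite dictionary

The last term in Theorem 2 cannot be improved, even by searching the whole dictionary.

**Proposition 3 (Stalling).** *Let $\mathcal M$ be a box with more than one point, and let $W=0$. On the event of Theorem 1, for every finite $J$ and $0<\mu\le0.9p$, there are an $X^*\neq0$ and a fixed point $X$ of BLIP with exhaustive search such that*
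$$\|X-X^*\|\ge c\min\{1,\ p\epsilon/\mu\}\,\|X^*\|.$$

So taking $\mu=1$ in effect coarsens the dictionary by a factor $p$. This is consistent with the modest gains reported for that step size in [2].

### 4.2. Off-resonance with one axis

With one axis, the term $j(\Sigma)$ in (3) cuts a notch into the matched filter at the mirror frequency $\phi=-\phi^*$. When relaxation is slow, a false peak forms behind the notch.

**Theorem 3 (A false minimum).** *Use one axis. Fix the flip angle law, the set $\mathcal M_0$, a point $r^*\in\mathcal M_0$, and $0<\phi^*<\phi_0<\pi/2$. Take*
$$\mathcal M=\tau\mathcal M_0\times[-\phi_0,\phi_0],\qquad \theta^*=(\tau r^*,\phi^*).$$
*For every sufficiently small $\tau>0$, the following holds with probability tending to one as $L\to\infty$. The misfit of a single noiseless, fully sampled voxel $X^*=B(\theta^*)$ has a local minimum with $\rho>0$, $\phi<-\phi^*$ and $\|X-X^*\|\ge\frac{\sqrt3}2\|X^*\|$.*

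Hence the second axis in case (B) cannot be dropped, for any of our flip angle laws.

The threshold $\pi/2$ in Theorem 1 cannot be raised either. For $\phi_0>\pi/2$, formula (3) gives pairs with $\Gamma(\theta,\theta^*)<0$, and the point $(0,\theta)$ is then a false local minimum for long sequences.

## 5. Conclusions

Under random excitation the Bloch response cone is benign for local optimization, on resonance or with a random pulse axis. In these cases the global search in BLIP is unnecessary. The large step size governs only the speed of convergence and the effective resolution of the dictionary.

The constants have not been optimized and depend on the tissue range and the flip angle law. We do not claim that they cover sequences as short as the 200 pulses simulated in [1]. The closed form (3) uses independent pulses and a constant TR, and the question remains open for smooth flip angle trains.

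## Appendix: Proofs

### A.1. Proof of Proposition 1

Drive two isochromats with the same pulses in the stationary regime. Let $(x,y,z)$ and $(x',y',z')$ be their states just before a pulse. They are independent of that pulse.

A pulse about the $x$ axis produces $(x,\ y\cos\alpha+z\sin\alpha,\ z\cos\alpha-y\sin\alpha)$. Since $\mathbb E\sin\alpha=\mathbb E\sin\alpha\cos\alpha=0$, it

- leaves $\mathbb Exx'$ unchanged;
- multiplies $\mathbb Exy'$, $\mathbb Eyx'$ and $\mathbb Ez$ by $\kappa$;
- transfers the amount $\Phi=S\,\mathbb E(zz'-yy')$ from $\mathbb Ezz'$ to $\mathbb Eyy'$.

A pulse about the $y$ axis acts in the same way with $x$ and $y$ exchanged. With two axes, let $\Phi$ be the average of the two transfers. In either case $\mathbb Ez=\kappa E_1\mathbb Ez+1-E_1$, so $\mathbb Ez=\bar z$.

Let $G=\mathbb E\,\xi\overline{\xi'}$ and $H=\mathbb E\,\xi\xi'$ just after a pulse. Just before a pulse these moments are $\hat G=ue^{i\Delta}G$ and $\hat H=ue^{i\Sigma}H$. Stationarity gives
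$$\operatorname{Re}G=\operatorname{Re}\hat G+\Phi,\qquad \operatorname{Im}G=\kappa\operatorname{Im}\hat G.$$
For a given $\Phi$ this is a contraction in $G$. Substitution verifies that its unique solution is
$$G=\Phi\,\frac{1-\kappa ue^{-i\Delta}}{D(\Delta)},\qquad\text{so that}\qquad \operatorname{Re}\hat G=\Phi\,j(\Delta).$$
With one axis, $H$ satisfies the same equations with $(-\Phi,\Sigma)$ in place of $(\Phi,\Delta)$. Hence $\operatorname{Re}\hat H=-\Phi j(\Sigma)$.

Put $Q=\mathbb Ezz'$. The definition of $\Phi$ reads $\Phi=S(Q-\frac12\operatorname{Re}\hat G+\frac\chi2\operatorname{Re}\hat H)$, that is,
$$Q=\Phi\Big(\frac1S+\frac{j(\Delta)+\chi j(\Sigma)}2\Big).$$
Relaxation multiplies the covariance of the longitudinal components by $v$, so
$$Q-\bar z\bar z'=v\,(Q-\Phi-\kappa^2\bar z\bar z').$$
Eliminating $Q$ gives $\Omega\Phi=(1-\kappa^2v)\bar z\bar z'$. Finally, the required inner product is
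$$\sqrt u\,\operatorname{Re}(e^{i\Delta/2}G)=\sqrt u\,\Phi\,(1-\kappa u)\cos(\Delta/2)/D(\Delta).\qquad\square$$

### A.2. Proof of Proposition 2

By Proposition 1, $\Gamma(\theta,\theta^*)=K(\theta,\theta^*)/\sqrt{K(\theta,\theta)K(\theta^*,\theta^*)}$.

*Relaxation rates.* Put $q=(1+\chi)/2$ and $\bar S=1-S\ge\kappa^2$. We have $j(0)=u/(1-u)$, and $\Sigma=0$ in case (A). In both cases, therefore, the value of (3) at $\Delta=0$ is
$$k(u,v)=\frac{S(1-\kappa^2v)}{(1-u)(1-\bar Sv)+qSu(1-v)}
=S\Big(1+\frac{(\bar S-\kappa^2)v}{1-\bar Sv}\Big)\sum_{n\ge0}u^n\Big(1-qS+\frac{qS^2v}{1-\bar Sv}\Big)^n .$$
The series converges for $0<u,v<1$. All its coefficients in $u,v$ are nonnegative, and those of $1$, $u$ and $uv$ are positive.

Let $\psi(s)=\log k(e^{-s_2},e^{-s_1})$. Its Hessian is the covariance matrix of the exponents of $(v,u)$, when each monomial is weighted by its share of $k$. The exponents $(0,0)$, $(0,1)$ and $(1,1)$ have positive weight and are not collinear. So the Hessian is positive definite, and it is at least $cI$ on the compact convex set $2\mathcal M_0$. Consequently
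$$\Gamma_0:=\exp\Big(\psi(r+r^*)-\tfrac12\psi(2r)-\tfrac12\psi(2r^*)\Big) \tag{5}$$
satisfies $c\le\Gamma_0\le e^{-c|r-r^*|^2}$, and
$$(r^*-r)\cdot\nabla_r\log\Gamma_0=(r^*-r)\cdot\big(\nabla\psi(r+r^*)-\nabla\psi(2r)\big)\ge c|r-r^*|^2. \tag{6}$$

*Off-resonance.* Write $\Gamma=\Gamma_0\Gamma_1$. In case (A), $\Delta=0$ and $\Gamma_1=1$. In case (B), $D\Omega$ is affine in $\cos\Delta$, with slope
$$-u\Big[(1+\kappa)v+(1-v)\Big(\frac{1+\kappa}S-\frac12\Big)\Big].$$
This is negative, because $S=\mathbb E(1-\cos\alpha)(1+\cos\alpha)\le2(1+\kappa)$. Hence
$$\Gamma_1=\frac{\cos(\Delta/2)}{1+\omega\sin^2(\Delta/2)}$$
with a smooth $\omega=\omega(u,v)>0$. As a function of $\cos(\Delta/2)$, this has derivative at least $1/(1+\omega)$. Since $|\Delta|\le2\phi_0<\pi$, we obtain
$$c\le\Gamma_1\le\cos(\Delta/2),\qquad -\Delta\,\partial_\Delta\Gamma_1\ge c\Delta^2,\qquad |\nabla_r\Gamma_1|\le C\Delta^2 .$$

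*Combining the two.* These bounds give $c\le\Gamma\le1-cd^2$. Together with (6) they give
$$\dot\theta\cdot\nabla_\theta\Gamma\ge c\,c_0|r-r^*|^2-Cc_0\Delta^2+c\Delta^2,$$
which is at least a constant times $d^2$ for small $c_0$. Finally, $\Gamma$ is smooth on a neighbourhood of $\mathcal M\times\mathcal M$ and attains its maximum value $1$ on the diagonal. So $1-\Gamma\le Cd^2$ and $|\nabla_\theta\Gamma|\le Cd$. $\square$

### A.3. From the stationary response to the measurements

To a voxel $(\rho,\theta)$ associate the vector $a\,b(\theta)\in L^2$, where $a=\sqrt L\,\sigma(\theta)\rho$. Parameter maps then generate both $X$ and an element $X^\circ\in(L^2)^N$. For the difference $U=X-X'$ generated by two sets of maps, put $U^\circ=X^\circ-X'^\circ$ and
$$[U]^2=\sum_i\big(|a_i-a_i'|+\min(a_i,a_i')\,|\theta_i-\theta_i'|\big)^2 .$$

**Lemma 1.** *Use one or two axes, and assume (4) with $\delta\le1$. With probability at least $1-\eta$, all such differences $U,V$ satisfy*
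$$\big|p\langle hU,hV\rangle-\langle U^\circ,V^\circ\rangle\big|+\big|\langle U,V\rangle-\langle U^\circ,V^\circ\rangle\big|\le C\delta\,[U][V]. \tag{7}$$

*Proof.* We bound the first term with probability $1-\eta/2$. The second term is the special case of full sampling.

*Expansion.* In a fixed orthonormal basis of $\mathbb C^3$, the map $\Lambda$ is diagonal with eigenvalues $\lambda=(E_2e^{i\phi},E_2e^{-i\phi},E_1)$. The $\xi$ component of the $n$-th summand in (2) is a homogeneous polynomial of degree $n$ in $\lambda$. It is bounded by $\sqrt2$ on the unit torus, where the matrix product is unitary. Its coefficients are therefore bounded by $\sqrt2$. Thus
$$\frac{B_t^\circ(\theta)}{\sigma(\theta)}=\sum_{\gamma\in\mathbb N_0^3}f_\gamma(\theta)\,g_{t,\gamma},\qquad f_\gamma=\frac{E_2^{1/2}e^{i\phi/2}(1-E_1)}{\sigma(\theta)}\,\lambda^\gamma,$$
where $|g_{t,\gamma}|\le\sqrt2$ and $g_{t,\gamma}$ depends only on the pulses $t-|\gamma|,\dots,t$. Also $\|f_\gamma\|_{C^1(\mathcal M)}\le Ce^{-c|\gamma|}$.

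Since $\mathcal M$ is convex, the vectors $U^\gamma=\big(a_if_\gamma(\theta_i)-a_i'f_\gamma(\theta_i')\big)_i\in\mathbb C^N$ satisfy
$$\|U^\gamma\|\le Ce^{-c|\gamma|}[U]. \tag{8}$$

*The transient.* Put $\tilde U_{:,t}=L^{-1/2}\sum_\gamma U^\gamma g_{t,\gamma}$. The difference $m_t-m_t^\circ=R_t\Lambda\cdots R_1\Lambda(m_0-m_0^\circ)$ has $C^1$ norm at most $Ce^{-ct}$. Hence
$$\|\tilde U_{:,t}\|\le CL^{-1/2}[U],\qquad \|U_{:,t}-\tilde U_{:,t}\|\le CL^{-1/2}e^{-ct}[U].$$
Replacing $U,V$ by $\tilde U,\tilde V$ therefore changes $p\langle hU,hV\rangle$ by at most $C(p/L)[U][V]\le C\delta[U][V]$.

*Concentration.* We have
$$p\langle h\tilde U,h\tilde V\rangle=\operatorname{Re}\sum_{\gamma,\gamma'}\sum_k(FU^\gamma)_k\overline{(FV^{\gamma'})_k}\;A_k^{\gamma\gamma'},\qquad A_k^{\gamma\gamma'}=\frac pL\sum_{t\in\mathcal T_k}g_{t,\gamma}\overline{g_{t,\gamma'}}.$$
By Parseval's identity, $\langle U^\circ,V^\circ\rangle$ is the same expression with $A_k^{\gamma\gamma'}$ replaced by $A^{\gamma\gamma'}=\mathbb E\,g_{0,\gamma}\overline{g_{0,\gamma'}}$. Balance gives $|\mathbb EA_k^{\gamma\gamma'}-A^{\gamma\gamma'}|\le2\delta$.

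We use McDiarmid's inequality [16]: if changing the $s$-th of several independent variables changes a real function by at most $c_s$, then the function deviates from its mean by more than $(w\sum_sc_s^2/2)^{1/2}$ with probability at most $2e^{-w}$.

Put $\ell=1+|\gamma|+|\gamma'|$. Pulse $s$ affects at most $n_s=|\mathcal T_k\cap[s,s+\ell)|$ terms of the sum, each by at most $4$. Moreover
$$\sum_sn_s^2\le\ell^2|\mathcal T_k|\le2\ell^2L/p.$$
Apply the inequality to real and imaginary parts, with $w=\log(2N_0/\eta)+C\ell$. A union bound over the $N_0$ sets and all $\gamma,\gamma'$ gives, with probability at least $1-\eta/2$,
$$|A_k^{\gamma\gamma'}-A^{\gamma\gamma'}|\le2\delta+C\ell\sqrt{pw/L}\le C\ell^{3/2}\delta\qquad\text{for all }k,\gamma,\gamma'.$$
Now use Cauchy–Schwarz in $k$, and sum over $\gamma,\gamma'$ using (8). $\square$

In cases (A) and (B), Proposition 2 and the identity
$$\|ab(\theta)-a'b(\theta')\|^2=(a-a')^2+2aa'\big(1-\Gamma(\theta,\theta')\big)$$
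give $[U]\le C\|U^\circ\|$. So the right side of (7) is at most $C\delta\|U^\circ\|\|V^\circ\|$. For small $\delta$ it follows that
$$\|U\|^2\ \text{ and }\ p\|hU\|^2\ \text{ both lie in }\ \big[\tfrac{19}{20}\|U^\circ\|^2,\ \tfrac{21}{20}\|U^\circ\|^2\big]. \tag{9}$$
In particular $\nu\le2\sqrt p\|W\|$. The event in Theorem 1 is that of Lemma 1, for a sufficiently small constant $\delta$.

In the next two proofs we write, for a single voxel, $x=ab(\theta)$, $x^*=a^*b(\theta^*)$ and $\varrho=a^*\Gamma-a$. Then
$$\|x^*-x\|^2=\varrho^2+a^{*2}(1-\Gamma^2)\asymp\varrho^2+a^{*2}d^2. \tag{10}$$

### A.4. Proof of Theorem 1

In each voxel we find a feasible curve of parameters along which $x$ has an initial velocity $\dot x$ with
$$\langle\dot x,x^*-x\rangle\ge c\|x^*-x\|^2,\qquad \|\dot x\|\le C\|x^*-x\|. \tag{11}$$

If $a>0$, use $s\mapsto\big(a+s\varrho,\ \theta+s(a^*/a)\dot\theta\big)$, which is feasible for small $s\ge0$. Its velocity is $\dot x=\varrho\,b+a^*\,\dot\theta\cdot\nabla b$. The derivatives of the unit vector $b$ are orthogonal to $b$, so
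$$\langle\dot x,x^*-x\rangle=\varrho^2+a^{*2}\,\dot\theta\cdot\nabla_\theta\Gamma,\qquad \|\dot x\|^2\le\varrho^2+Ca^{*2}d^2.$$
Proposition 2 and (10) give (11).

If $a=0$, use $s\mapsto(sa^*,\theta)$. Then $\langle\dot x,x^*\rangle=a^{*2}\Gamma$ and $\|\dot x\|=a^*$, so (11) holds again.

Move all voxels at once. Let $V$ and $V^\circ$ be the velocities of $X$ and $X^\circ$, and let $U=X^*-X$. Velocities are limits of rescaled differences, so the bounds of Section A.3 in terms of $\|V^\circ\|$, and the bound defining $\nu$, apply to $V$. Stationarity gives
$$0\le-p\langle hV,hU+W\rangle\le-(c-C\delta)\|U^\circ\|^2+C\nu\|U^\circ\|.$$
For small $\delta$ this yields $\|U^\circ\|\le C\nu$, and hence $\|U\|\le C\nu$ by (9). If $W=0$, then $[U]=0$, which identifies the parameters. $\square$

### A.5. Proof of Theorem 2

*One voxel.* We claim that there is a constant $s_0\in(0,1]$ with the following property. For $0<s\le s_0$, some $x'=a'b(\theta')$, with $a'\ge0$ and $\theta'$ a neighbour of $\theta$, satisfies
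$$\|x'-x\|\le Cs\|x^*-x\|,\qquad \langle x'-x,x^*-x\rangle\ge cs\|x^*-x\|^2-C\epsilon^2a^{*2}/s. \tag{12}$$

Let $\Gamma_{\min}>0$ be the minimum of $\Gamma$ on $\mathcal M\times\mathcal M$. Suppose first that $|\varrho|\ge\frac12\Gamma_{\min}a^*\sqrt{1-\Gamma^2}$. Then $\varrho^2\asymp\|x^*-x\|^2$, and $x'=(a+s\varrho)b(\theta)$ satisfies (12).

Otherwise $a\asymp a^*$ and $\|x^*-x\|\asymp a^*d>0$. If $sd<\epsilon\operatorname{diam}\mathcal M$, then $x'=x$ satisfies (12).

In the remaining case, Proposition 2 gives a coordinate $k$ with $\dot\theta_k\,\partial_k\Gamma\ge cd^2$. We have $|\dot\theta_k|\le|\theta_k^*-\theta_k|\le d$ and $|\partial_k\Gamma|\le Cd$. It follows that $|\theta_k^*-\theta_k|\ge cd$, and that $\Gamma$ has derivative at least $cd$ as $\theta_k$ moves towards $\theta_k^*$.

For small $s_0$ there is therefore a neighbour $\theta'$ in this direction, at a distance in $[sd/2,\,sd]$. Take $x'=ab(\theta')$. Then $\|x'-x\|\le Casd$, and Taylor's formula gives
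$$\langle x'-x,x^*-x\rangle=aa^*\big(\Gamma(\theta',\theta^*)-\Gamma\big)+a^2\big(1-\Gamma(\theta',\theta)\big)\ge aa^*(cs-Cs^2)d^2 .$$
Decreasing $s_0$ if necessary proves (12).

*The whole image.* Put $\beta=\mu/p$, $X=X^{(n)}$, $X^+=X^{(n+1)}$, $U=X^*-X$ and $e_n=\|U^\circ\|$. Regard $\mathcal E$ as a quadratic function of $X$, so that $Z=X-\beta\nabla\mathcal E(X)$. Let $X'$ have the parameters chosen in (12), and put $V=X'-X$. Then
$$\mathcal E(X^+)-\mathcal E(X)\le\frac{\|X^+-Z\|^2-\|X-Z\|^2}{2\beta}\le\langle\nabla\mathcal E(X),V\rangle+\frac{\|V\|^2}{2\beta}.$$
The first inequality uses (9) and $21/19<1/\beta$. The second uses admissibility.

Now $\langle\nabla\mathcal E(X),V\rangle=-p\langle hV,hU+W\rangle$. By (7), (9) and (12), the right side is at most
$$-(c-C\delta-Cs/\beta)\,s\,e_n^2+Cs\nu e_n+C\epsilon^2\|X^*\|^2/s .$$
Choose $s$ to be a small constant times $\beta$. Put $\Xi=\nu+\epsilon\|X^*\|/\beta$ and $\mathcal E_n=\mathcal E(X^{(n)})-\mathcal E(X^*)$. We obtain
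$$\mathcal E_{n+1}\le\mathcal E_n-c\beta e_n^2+C\beta\,\Xi^2 .$$

Since $\mathcal E_n=\frac p2\|hU\|^2+p\langle hU,W\rangle$, (9) gives
$$\tfrac14e_n^2-C\nu^2\le\mathcal E_n\le e_n^2+C\nu^2.$$
Hence $\mathcal E_{n+1}\le(1-c\beta)\mathcal E_n+C\beta\,\Xi^2$. Iterating gives $e_n^2\le4(1-c\beta)^ne_0^2+C\,\Xi^2$. Take square roots and use (9). $\square$

### A.6. Proof of Proposition 3

Again put $\beta=\mu/p$. Let $\theta$ be a corner of $\mathcal M$, and let $\theta^*\in\mathcal M$ lie at distance $d=c_1\min\{1,\epsilon/\beta\}$ from it, where $c_1$ is a small constant.

Let every row of $X^*$ be $B(\theta^*)$. Let every row of $X$ be $\rho B(\theta)$, where $\rho\ge0$ minimizes $\|h(X^*-X)\|$. By (9) and (10), $U=X^*-X$ satisfies $\|U\|\asymp d\|X^*\|$. In particular $\|X\|\ge\|X^*\|/2$.

The operator $h^Hh$ preserves spatially constant sequences, so all rows of $Z=X+\mu h^HhU$ are equal. It thus suffices to compare $X$ with other spatially constant dictionary sequences $X'$. Let $X'$ have parameter $\theta'$, and put $V=X'-X$. Then
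$$\|X'-Z\|^2-\|X-Z\|^2=\|V\|^2-2\beta p\langle hV,hU\rangle .$$

If $\theta'=\theta$, the last inner product is nonpositive by the choice of $\rho$. Otherwise $|\theta'-\theta|\ge c\epsilon$, so (9) and (10) give $\|V\|\ge c\epsilon\|X\|$. On the other hand,
$$2\beta p|\langle hV,hU\rangle|\le C\beta\|V\|\|U\|\le Cc_1\epsilon\|V\|\|X\|.$$
For small $c_1$ the difference is positive in both cases. So $X$ is the unique projection of $Z$. $\square$

### A.7. Proof of Theorem 3

Write $\theta=(\tau r,\phi)$ with $r\in\mathcal M_0$, and let $\mathcal M_-$ be the part of $\mathcal M$ where $\phi\le-\phi^*$. We let $\tau\to0$ in (3). Recall that $j(0)=u/(1-u)$, whereas $j$ stays bounded at arguments bounded away from $2\pi\mathbb Z$.

Uniformly on $\mathcal M_-\cup\{\theta^*\}$,
$$\tau K(\theta,\theta)\to\frac{1-\kappa^2}{r_1+2r_2},$$
and this limit does not depend on $\phi$. On $\mathcal M_-$ we have $2\phi^*\le|\Delta|<\pi$ for $\Delta=\phi-\phi^*$. As $\Omega\ge v$, the quantity $K(\theta,\theta^*)$ is positive and uniformly bounded there. Hence $0<\Gamma(\theta,\theta^*)<1/2$ on $\mathcal M_-$ for small $\tau$.

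For each fixed $\phi\le-\phi^*$, uniformly in $r$,
$$K(\theta,\theta^*)\to\frac{(1-\kappa)^2\cos(\Delta/2)}{1-\cos\Delta}\times
\begin{cases}1,&\phi<-\phi^*,\\[4pt] \Big(1+\dfrac{r_1+r_1^*}{2(r_2+r_2^*)}\Big)^{-1},&\phi=-\phi^*.\end{cases}$$
The first factor is positive and continuous in $\phi$. At $\phi=-\phi^*$, the second factor is less than one, uniformly on $\mathcal M_0$. So we can fix $\phi_1\in(-\phi_0,-\phi^*)$ close to $-\phi^*$ such that, for all small $\tau$,
$$\Gamma\big((\tau r,\phi_1),\theta^*\big)>\Gamma\big((\tau r,-\phi^*),\theta^*\big)\qquad\text{for every }r\in\mathcal M_0 .$$

Fix such a $\tau$. Lemma 1, applied to differences with the zero signal, shows that
$$\Gamma_L(\theta)=\frac{\langle B(\theta),B(\theta^*)\rangle}{\|B(\theta)\|\,\|B(\theta^*)\|}$$
converges to $\Gamma(\theta,\theta^*)$ uniformly on $\mathcal M$, in probability. With probability tending to one, the maximum of $\Gamma_L$ over $\mathcal M_-$ therefore lies in $(0,1/2)$ and is attained at a point with $\phi<-\phi^*$. This point is a local maximum in $\mathcal M$.

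Where $\Gamma_L>0$, the optimal density is positive and
$$\min_{\rho\ge0}\|\rho B(\theta)-X^*\|^2=\big(1-\Gamma_L(\theta)^2\big)\|X^*\|^2.$$
The maximizer, with its optimal density, is the required local minimum. $\square$
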